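\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Pointwise Decomposition of the Bayes-Optimal Value\\ in One-Dimensional Feasibility Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a one-dimensional function $Y$ with a Markov prior is classified from adaptive samples costing $c$ each, the optimal value is a sum over the gaps between observations (Cashore, Kumarga and Frazier, 2016). For a translation invariant prior this leaves a function of three variables. We refine the sum over gaps to an integral over points. For a class of priors containing the Wiener, Ornstein--Uhlenbeck and compound Poisson processes, and for all bounded rewards, the value of every history is the posterior mean of $\int v_c(Y(x))\,dx$ for a single function $v_c$ of one variable, up to the price of $O(\log(1/c))$ samples per gap. The logarithm is necessary. For the superlevel set of a Brownian motion we reduce the value function to one constant, with a sharp remainder, and extend the decomposition to almost sure budgets. In the standard example, the optimal loss under such a budget exceeds the known Lagrangian bound by a factor tending to $4/\pi$.
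\end{abstract}

\section{Introduction}

We study the best performance that adaptive sampling can achieve when each point of an interval must be labeled according to the value of a Markov process there. The leading example is deciding where the process lies above a threshold. We show that the optimal value decomposes over individual points, up to the price of logarithmically many samples.

As elsewhere in Bayesian optimization, the optimal policy solves a dynamic program whose state is the whole history, and one usually settles for a few steps of lookahead \cite{Jiang}. Cashore, Kumarga and Frazier \cite{CKF} found a setting in which the program can be solved. If the prior is Markov, the reward is additive and each sample has a price $c$, then the value of a history is the sum of the values of its gaps. The value of a gap depends on four variables, or on three under translation invariance. For an almost sure budget they give a Lagrangian upper bound. Earlier, Krause and Guestrin \cite{KG} used the same splitting on finite chains, dividing the budget between the two sides of each observation.

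We carry the decomposition further in three ways.
\begin{itemize}
\item \emph{One variable in place of three.} For reversible priors with a mild bound on the transition density, and for piecewise constant priors, one function of one variable gives the value of every history on every interval. The error is the price of $O(\log(1/c))$ samples per gap (Theorem~\ref{main}). The bound is explicit, holds for all $c$ and all bounded rewards, and has the optimal order (Proposition~\ref{sharp}).
\item \emph{One constant for Brownian superlevel sets.} Here the optimal loss plus sampling cost is $\kappa\sqrt c$ times the expected local time at the threshold. The error is the price of $O(\log^2(1/c))$ samples per gap, uniformly in the observed values (Theorem~\ref{closed}). For comparison, the main term is the price of order $c^{-1/2}$ samples. In the Brownian example of \cite{CKF} we also find the second-order term, which is $-\frac12c\log^2(1/c)$ (Theorem~\ref{second}).
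\item \emph{A decomposition for almost sure budgets.} For the same Brownian problem with at most $T$ samples, the value is an explicit function of two sums over gaps, up to the worth of $O(\sqrt T\log^7T)$ samples. We give a policy with this accuracy (Theorem~\ref{budget}).
\end{itemize}

Other theory for level set estimation addresses consistency \cite{BBG}, error bounds for confidence-based and multiscale rules \cite{Gotovos,SJ}, and sample complexity up to constant or logarithmic factors \cite{BCG,Mason}. Adaptive bisection has been used for the minimum of Brownian motion \cite{CHH} and for first passage times \cite{WW}. Local time appears in the error of estimating occupation times from equally spaced samples \cite{IP}. The closest precedent for Section~\ref{sec:budget} is due to M\"uller-Gronbach \cite{MG}. In approximating stochastic differential equations, he found different asymptotic constants for fixed and average numbers of evaluations, and attained them using a pilot stage. We know of no earlier formula for the value of the present problem whose error is the price of a polylogarithmic number of samples.

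The proofs borrow several standard devices: telescoping an almost additive functional over dyadic scales \cite{Steele}, shifting the dyadic grid at random \cite{Arora}, revealing information for free \cite{BSS}, and recomputing a price as a budget is spent \cite{JK}.

Section~\ref{sec:problem} describes the problem. Section~\ref{sec:main} treats a cost per sample, and Section~\ref{sec:budget} treats budgets. Section~\ref{sec:example} analyzes the example of \cite{CKF}, and Section~\ref{sec:conclusion} concludes. The lemmas and Proposition~\ref{sharp} are proved in the appendix.

\section{Problem Description}\label{sec:problem}

Let $Y$ be a real-valued, time-homogeneous Markov process with right-continuous paths. A history on $[a,b]$ is a set $H=\{(x_i,y_i):0\le i\le n\}$ of observations $y_i=Y(x_i)$, with $a=x_0<\dots<x_n=b$. Its \emph{gaps} are the triples $(h_i,y_{i-1},y_i)$, where $h_i=x_i-x_{i-1}$. Given $H$, the process consists of independent bridges across the gaps. We fix a consistent measurable family of bridge laws, and write $\E_{h,y,z}$ for expectation under the bridge on $[0,h]$ from $y$ to $z$.

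There are finitely many labels. Giving label $j$ to the point $x$ earns $f_j(Y(x))\,dx$, where $f_j$ is bounded and measurable. A policy takes $\tau$ further samples at price $c>0$ each, reaches a history $H_\tau$, and then labels optimally. The value function is
\[
V_{[a,b]}(H)=\sup_\pi\E^\pi[R(H_\tau)-c\tau\mid H],
\qquad R(H)=\int_a^b\max_j\E[f_j(Y(x))\mid H]\,dx .
\]
After dividing the rewards and $c$ by a common constant, we assume $|f_i-f_j|\le1$ for all $i,j$.

It is convenient to measure losses against perfect information. Put $f^*=\max_jf_j$ and
\[
\ell(H)=\int_a^b\E[f^*(Y(x))\mid H]\,dx-R(H),
\qquad U_c(H)=\inf_\pi\E^\pi[\ell(H_\tau)+c\tau\mid H].
\]
We call $\ell(H_\tau)+c\tau$ the \emph{cost}. Then $0\le U_c(H)\le\ell(H)\le b-a$, and
\begin{equation}\label{VU}
V_{[a,b]}(H)=\int_a^b\E[f^*(Y(x))\mid H]\,dx-U_c(H).
\end{equation}
For a history with one gap we write $\ell(h,y,z)$ and $U_c(h,y,z)$.

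Policies are universally measurable, may randomize, and may remember the order of their samples. Since costs are nonnegative, the Bellman equation holds and $\epsilon$-optimal policies can be chosen measurably in the initial state \cite[Chapter 9]{BS}. Information revealed for free cannot increase the optimal expected cost, because it can be ignored in both sampling and labeling.

In this notation, Theorem 1 of \cite{CKF}, combined with translation invariance, reads
\begin{equation}\label{ckf}
U_c(H)=\sum_{i=1}^nU_c(h_i,y_{i-1},y_i).
\end{equation}
Treating the gaps in turn gives one inequality. For the other, what any policy does inside one gap is a randomized policy for that gap alone, with the other gaps as its source of randomness.

We consider two classes of priors. Each comes with a factor $\Gamma$ that depends on neither $c$ nor the rewards.
\begin{itemize}
\item[(R)] \emph{Reversible priors.} With respect to a $\sigma$-finite measure $m$ on its state space, $Y$ has jointly measurable transition densities $p_t(u,v)=p_t(v,u)\in(0,\infty)$ satisfying the Chapman--Kolmogorov equations. Bridges are defined through these densities. We set
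\[
\Gamma(h,y,z)=\frac{\gamma(h,y)\gamma(h,z)}{p_h(y,z)},
\qquad\gamma(h,y)=\int_0^h\sqrt{\frac{p_t(y,y)}{th}}\,dt .
\]
\item[(J)] \emph{Jump priors.} The paths of $Y$ are piecewise constant, and $\Gamma(h,y,z)$ is the expected number of jumps of the bridge. Reversibility is not required.
\end{itemize}
In case (R), $\Gamma$ is finite if for each $y$ we have $p_t(y,y)=O(t^{-\beta})$ as $t\to0$, with $\beta<1$. This covers the Wiener process, for which $\Gamma=16e^{(z-y)^2/(2h)}$. It also covers the Ornstein--Uhlenbeck process, other nonexplosive diffusions with smooth nondegenerate coefficients, and symmetric stable processes of index greater than one. Case (J) covers compound Poisson processes and finite-state chains.

\section{Main Results for the Cost-Per-Sample Case}\label{sec:main}

Our main result replaces the sum in \eqref{ckf} by an integral.

\begin{thm}\label{main}
Let $Y$ satisfy \textup{(R)} or \textup{(J)}. For every choice of rewards and every $c>0$ there is a bounded function $v_c$ of one real variable such that, for every interval $[a,b]$ and every history $H$ on it,
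\[
\left|V_{[a,b]}(H)-\int_a^b\E[v_c(Y(x))\mid H]\,dx\right|
\le6c\sum_{i=1}^n\bigl(1+\Gamma(h_i,y_{i-1},y_i)\bigr)\Bigl(2+\log_2^+\frac{h_i}{c}\Bigr).
\]
\end{thm}

One may read $v_c(u)$ as the net reward per unit length that optimal sampling earns where the process has height $u$. It does not depend on the interval or the history. The order of the remainder cannot be improved, even when $\Gamma$ is bounded.

\begin{prop}\label{sharp}
Let $Y$ jump between $-1$ and $1$ at rate one, with reward one for the correct sign and zero otherwise. Let $c<2^{-8}$ and $h=\sqrt c$. Then $\Gamma(h,y,z)\le2$ in \textup{(J)}, and for every function $v$ some history $H$ on $[0,h]$ with one gap satisfies
\[
\left|V_{[0,h]}(H)-\int_0^h\E[v(Y(x))\mid H]\,dx\right|\ge\frac c4\log_2\frac{h}{16c}.
\]
\end{prop}

A further reduction is possible in the \emph{Brownian problem}, in which $Y$ is a standard Brownian motion and $f_\pm(y)=\mathbf 1\{\pm y\ge0\}$. Here $f^*=1$ and $V_{[a,b]}=b-a-U_c$. Let $L$ be the local time of $Y$ at zero over the interval, normalized as an occupation density. For a single bridge its law is \cite{Pitman}
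\begin{equation}\label{law}
\bbP(L>t)=\exp\Bigl(-\frac{(|y|+|z|+t)^2-(z-y)^2}{2h}\Bigr),\qquad t\ge0 .
\end{equation}
Let $\varphi_t$ be the $N(0,t)$ density and $\Psi_t(x)=\int_x^\infty\varphi_t$. The mean of $L$ is
\begin{equation}\label{Lambda}
\Lambda(h,y,z)=\frac{\int_0^h\varphi_t(y)\varphi_{h-t}(z)\,dt}{\varphi_h(z-y)}
=\frac{\Psi_h(|y|+|z|)}{\varphi_h(z-y)} .
\end{equation}

\begin{thm}\label{closed}
There are absolute constants $\kappa,C\in(0,\infty)$ such that, in the Brownian problem, for all $c>0$ and all histories $H$,
\[
\left|U_c(H)-\kappa\sqrt c\sum_{i=1}^n\Lambda(h_i,y_{i-1},y_i)\right|
\le Cc\sum_{i=1}^n\log^2\Bigl(2+\frac{h_i}{c}\Bigr).
\]
\end{thm}

Both theorems start from the fact that a free sample is worth at least nothing and at most its price. By \eqref{ckf}, for $0<t<h$,
\begin{equation}\label{free}
0\le U_c(h,y,z)-\E_{h,y,z}\bigl[U_c(t,y,Y(t))+U_c(h-t,Y(t),z)\bigr]\le c .
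\end{equation}
Let $s_k=2^kc$ and $g_0(u,v)=U_c(s_0,u,v)$. For $k\ge1$, let $g_k(u,v)$ be the middle expression in \eqref{free} for the gap $(s_k,u,v)$ and $t=s_k/2$. Thus $g_k$ is the worth of a free midpoint at scale $s_k$. For all $k\ge0$,
\begin{equation}\label{gbound}
0\le g_k(u,v)\le\min\{c,\ell(s_k,u,v)\}.
\end{equation}

We need three lemmas. The first expands the value over scales, and uses neither (R) nor (J). The other two evaluate a single scale. From now on $C$ denotes a constant that may change from line to line.

\begin{lem}\label{scales}
Let $K$ be the least nonnegative integer with $s_K\ge h$. For $0\le k<K$ put
\[
I_k=\frac1{s_k}\int_0^{h-s_k}\E_{h,y,z}\bigl[g_k(Y(t),Y(t+s_k))\bigr]\,dt .
\]
Then $0\le U_c(h,y,z)-\sum_{k<K}I_k\le(2K+3)c$.
\end{lem}

\begin{lem}\label{onescale}
Let $0<s<h$, and let $g(u,v)$ take values in $[0,c]$. In case \textup{(R)}, assume that $g$ is symmetric and put $\psi(u)=\int g(u,v)p_s(u,v)\,m(dv)$. In case \textup{(J)}, put $\psi(u)=g(u,u)$. Then
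\[
\left|\int_0^{h-s}\E_{h,y,z}[g(Y(t),Y(t+s))]\,dt-\int_0^h\E_{h,y,z}[\psi(Y(t))]\,dt\right|
\le cs\bigl(2+6\Gamma(h,y,z)\bigr).
\]
\end{lem}

\begin{lem}\label{brownscale}
Let $Y$ be Brownian, $A\ge1$, and $0\le g(u,v)\le\min\{1,e^{A^2-2uv}\}$. Put $\bar g=\iint g(u,u+w)\varphi_1(w)\,du\,dw$. There is an absolute constant $C$ such that $\bar g\le CA$ and, for all $h>1$ and all $y,z$,
\[
\left|\int_0^{h-1}\E_{h,y,z}[g(Y(t),Y(t+1))]\,dt-\bar g\,\Lambda(h,y,z)\right|\le CA^2 .
\]
\end{lem}

Neither of the last two lemmas asks for any smoothness of $g$. This is why we need no description of the optimal policy.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
In case (R), reversing the bridge from $u$ to $v$ gives the finite-dimensional laws of the bridge from $v$ to $u$. Hence each $g_k$ is symmetric. In either case, let $\psi_k$ be the function that Lemma~\ref{onescale} associates with $g_k$ and $s_k$, and define
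\[
\phi_c=\sum_{k\ge0}\frac{\psi_k}{s_k},\qquad v_c=f^*-\phi_c .
\]
Since $0\le\psi_k\le c$, we have $0\le\phi_c\le2$.

Fix a gap $(h,y,z)$ and take $K$ from Lemma~\ref{scales}. The terms with $k\ge K$ contribute at most $\sum_{k\ge K}hc/s_k\le2c$ to $\int_0^h\phi_c(Y(t))\,dt$. Applying Lemma~\ref{scales}, and Lemma~\ref{onescale} for each $k<K$, gives
\[
\left|U_c(h,y,z)-\int_0^h\E_{h,y,z}[\phi_c(Y(t))]\,dt\right|
\le(2K+3)c+K(2+6\Gamma)c+2c\le6c(1+\Gamma)(K+1).
\]
Now $K\le1+\log_2^+(h/c)$. Sum over the gaps and use \eqref{VU} and \eqref{ckf}.
\end{proof}

A Brownian bridge visits zero with probability $q(h,y,z)=e^{-2(yz)_+/h}$. Labeling the whole gap by the sign of an endpoint gives the first bound below. The bound $\Psi_1(x)\le C\varphi_1(x)/(1+x)$ for $x\ge0$ gives the second.
\begin{equation}\label{tails}
\ell(h,y,z)\le h\,q(h,y,z),\qquad
\Lambda(h,y,z)\le\frac{Ch}{\sqrt h+|z-y|}\,q(h,y,z).
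\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{closed}}]
Brownian scaling gives
\[
U_c(h,y,z)=c\,U_1\Bigl(\frac hc,\frac y{\sqrt c},\frac z{\sqrt c}\Bigr),\qquad
\Lambda(h,y,z)=\sqrt c\,\Lambda\Bigl(\frac hc,\frac y{\sqrt c},\frac z{\sqrt c}\Bigr).
\]
By \eqref{ckf} it therefore suffices to treat one gap with $c=1$. Put $\tilde g_k(u,v)=g_k(2^{k/2}u,2^{k/2}v)$. By \eqref{gbound} and \eqref{tails}, Lemma~\ref{brownscale} applies to $\tilde g_k$ with $A^2=1+k$. Let $\bar g_k\le C\sqrt{1+k}$ be the corresponding integral. Rescaling length by $2^k$, we obtain
\begin{equation}\label{eachscale}
|I_k-2^{-k/2}\bar g_k\Lambda(h,y,z)|\le C(1+k),\qquad k<K.
\end{equation}
Define
\[
\kappa=\sum_{k\ge0}2^{-k/2}\bar g_k .
\]
This is finite, and it is positive because $g_0=\ell(1,\cdot,\cdot)>0$. Since $\Lambda\le C\sqrt h\le C2^{K/2}$, the terms with $k\ge K$ contribute at most $C\sqrt{1+K}$ to $\kappa\Lambda$. Lemma~\ref{scales} and \eqref{eachscale} now give $|U_1-\kappa\Lambda|\le C(1+K)^2\le C\log^2(2+h)$.
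\end{proof}

\section{The Budget-Constrained Problem}\label{sec:budget}

We remain with the Brownian problem and replace the price by a budget $T$. Define
\[
W_1(H,T)=\inf_{\pi:\ \E^\pi[\tau\mid H]\le T}\E^\pi[\ell(H_\tau)\mid H],\qquad
W_2(H,T)=\inf_{\pi:\ \tau\le T\text{ a.s.}}\E^\pi[\ell(H_\tau)\mid H].
\]
Unused budget can be spent on repeated samples, so $b-a-W_1$ and $b-a-W_2$ are the values $V_1$ and $V_2$ of \cite{CKF}. The bound given there is $W_2\ge W_1$. An almost sure budget couples the gaps, and \eqref{ckf} no longer applies.

\begin{thm}\label{budget}
Fix a history $H$ in the Brownian problem. As $T\to\infty$,
\begin{align}
W_1(H,T)&=\frac{\kappa^2}{4T}\,\E[L\mid H]^2+O(T^{-2}\log^2T),\label{W1}\\
W_2(H,T)&=\frac{\kappa^2}{4T}\,\E[L^2\mid H]+O(T^{-3/2}\log^7T).\label{W2}
\end{align}
For large $T$, Algorithm~\ref{alg} takes at most $T$ samples and its expected loss satisfies \eqref{W2}.
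\end{thm}

The second formula is a decomposition with two sums in place of one. By independence of the bridges and \eqref{law},
\[
\E[L^2\mid H]=\Bigl(\sum_{\rm gaps}\Lambda\Bigr)^2+\sum_{\rm gaps}\bigl(2hq-2(|y|+|z|)\Lambda-\Lambda^2\bigr).
\]
The last sum is the posterior variance of $L$, which is the term that the bound $W_2\ge W_1$ misses. It also follows from \eqref{W2} that Algorithm~\ref{alg} does at least as well as every policy with almost sure budget $T-C\sqrt T\log^7T$.

In this section constants may depend on $H$, all probabilities are conditional on $H$, and $T$ is large. A quantity is \emph{negligible} if it is $O(T^{-p})$ for every $p$. Put $\lambda=\log T$ and $d=\lceil\log_2T\rceil$.

The intervals of \emph{generation} $j$ are obtained by halving the gaps of $H$ a total of $j$ times. Those of generation $d$ are called \emph{cells}; they have length of order $1/T$. An interval $J$ with left endpoint $x$ is \emph{live} if $|Y(x)|\le2\lambda\sqrt{|J|}$. To \emph{bisect $J$ to generation $j$} is to apply the following rule recursively: if the interval is live and of generation less than $j$, sample its midpoint and pass to both halves.

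\begin{lem}\label{good}
Let $G$ be the event that, for all $i\le j\le3d$ and every interval $J$ of generation $i$,
\begin{enumerate}
\item the oscillation of $Y$ on $J$ is at most $\lambda\sqrt{|J|}$, and
\item $J$ contains at most $\lambda^32^{(j-i)/2}$ live intervals of generation $j$.
\end{enumerate}
Then $\bbP(G^c)$ is negligible.
\end{lem}

On $G$, an interval of generation at most $3d$ that is not live contains no zero. Also on $G$, bisecting from generation $i$ to generation $j\le3d$ takes at most $C\lambda^32^{(j-i)/2}$ samples. For a cell $J$ with observed endpoints and unobserved interior, let $U_c(J)$ be the optimal cost of the corresponding gap.

\begin{lem}\label{cap}
Suppose that a policy, at some stopping time, selects such a cell $J$ and a price $c\ge T^{-3}$. There is a continuation that samples only in $J$, takes at most $C\lambda^5/\sqrt{cT}$ samples, and has conditional expected cost $U_c(J)+\eta$ on $J$. Here $\eta\ge0$, and $\E[\eta]$ is negligible uniformly over the policy and its selections.
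\end{lem}

\begin{algorithm}
\caption{Sampling with an almost sure budget $T$. Here $\epsilon=\lambda^6/\sqrt T$ and $\rho=\lambda^3$.}\label{alg}
\begin{enumerate}
\item Bisect every gap of $H$ to generation $d$. If this calls for more than $\lambda^4\sqrt T$ samples, stop altogether.
\item Let $J_1,\dots,J_N$ be the live cells reached, and $\Lambda_1,\dots,\Lambda_N$ their expected local times \eqref{Lambda}. Put $S_0=\epsilon$ and $S_i=S_{i-1}+\Lambda_i(1+\epsilon/S_{i-1})$.
\item For $i=N,\dots,1$, let $B_i$ be the unspent budget minus $i\rho$, and run the policy of Lemma~\ref{cap} on $J_i$ at the price $c_i=\bigl(\kappa S_{i-1}/(2B_i)\bigr)^2$.
\end{enumerate}
\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem \ref{budget}}]
\emph{Expected budget.} The function $W_1(H,\cdot)$ is bounded and nonincreasing, and it is convex because policies may randomize. Since $U_c(H)=\inf_T\{W_1(H,T)+cT\}$, we have the duality of \cite[Section 4]{CKF},
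\[
W_1(H,T)=\sup_{c>0}\{U_c(H)-cT\}.
\]
For $c\ge T^{-4}$, Theorem~\ref{closed} gives $U_c(H)-cT=\kappa\sqrt c\,\E[L]-c(T+O(\lambda^2))$. For smaller $c$, we have $U_c(H)\le U_{T^{-4}}(H)=O(T^{-2})$. Maximizing over $c$ proves \eqref{W1}.

\emph{Lower bound in \eqref{W2}.} Reveal the endpoints of all cells for free, and call the resulting history $H'$. Then $W_2(H,T)\ge\E[W_2(H',T)]$, and $W_2(H',T)\ge U_c(H')-cT$ for every $c$. Let $\Lambda'$ be the sum of $\Lambda$ over the live cells. On $G$ there are at most $C\lambda^3\sqrt T$ of these. Applying Theorem~\ref{closed} to them, and $U_c\ge0$ to the other cells, we get on $G$
\[
W_2(H',T)\ge\kappa\sqrt c\,\Lambda'-c\bigl(T+C\lambda^5\sqrt T\bigr)\qquad\text{for }c\ge T^{-4}.
\]
Take $c=(\kappa\Lambda'/(2T))^2$ if this is at least $T^{-4}$, and otherwise use $W_2\ge0$. In both cases
\[
W_2(H',T)\ge\frac{\kappa^2\Lambda'^2}{4T}\bigl(1-C\lambda^5T^{-1/2}\bigr)-T^{-3}\qquad\text{on }G.
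\]
On $G$, cells that are not live have $q\le e^{-4\lambda^2}$, so $\E[L\mid H']-\Lambda'$ is negligible by \eqref{tails}. Also $\E[L\mid H']\le C\sqrt T$ always. Hence $\E[\Lambda'^2;G]$ differs negligibly from
\[
\E\bigl[\E[L\mid H']^2\bigr]=\E[L^2]-\E[\operatorname{Var}(L\mid H')].
\]
For one bridge, \eqref{law} gives $\bbP(L>t+t')\le\bbP(L>t)e^{-t'^2/(2h)}$. Integrating over $t,t'\ge0$ bounds the second moment of its local time by $\sqrt{2\pi h}\,\Lambda$. Summing over the conditionally independent cells gives $\E[\operatorname{Var}(L\mid H')]\le CT^{-1/2}\E[L]$, which proves the lower bound.

\emph{Upper bound in \eqref{W2}.} On $G$, Step 1 is completed and there are no zeros outside $J_1,\dots,J_N$. So the expected loss from stopping in Step 1, or from points outside these cells, is negligible. Suppose Step 1 is completed. Then $N\le C\lambda^4\sqrt T$ and $B_N\ge T-C\lambda^7\sqrt T$. Let $B_0$ be the budget left at the end.

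We claim that $8\rho\le B_i\le T$ for all $i$. If this holds for some $i\ge1$, then $c_i\ge T^{-3}$ and Lemma~\ref{cap} applies. The number $\tau_i$ of samples taken in $J_i$ satisfies
\begin{equation}\label{capratio}
\frac{\tau_i}{B_i}\le\frac{C\lambda^5}{S_{i-1}\sqrt T}\le\frac{\epsilon}{8S_{i-1}}\le\frac18 .
\end{equation}
Thus $B_{i-1}=B_i-\tau_i+\rho\ge8\rho$. The claim follows by induction, and the budget is never exceeded.

Define the potential $\Phi_i=\kappa^2S_i^2/(4B_i)$. Fix $i$, and abbreviate $c=c_i$, $B=B_i$, $S=S_{i-1}$ and $\xi=(\tau_i-\rho)/B$. Since $|\xi|\le1/8$, \eqref{capratio} and $B\ge8\rho$ give
\[
\Phi_{i-1}=\frac{cB}{1-\xi}\le cB(1+\xi+2\xi^2)
\le cB+\Bigl(1+\frac{\epsilon}{4S}\Bigr)c\tau_i-\frac34c\rho .
\]
Theorem~\ref{closed} gives $U_c(J_i)\le\kappa\sqrt c\,\Lambda_i+c\rho/2$. Let $\ell_i$ be the final loss on $J_i$, and $\eta_i$ the excess cost in Lemma~\ref{cap}. Let $\E_i$ denote expectation given the information available when $J_i$ is started. As $1+\epsilon/(4S)\le5/4$,
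\begin{align*}
\E_i[\ell_i+\Phi_{i-1}]
&\le cB+\Bigl(1+\frac{\epsilon}{4S}\Bigr)\kappa\sqrt c\,\Lambda_i+2\eta_i\\
&=\frac{\kappa^2}{4B}\Bigl(S^2+2S\Lambda_i+\frac{\epsilon\Lambda_i}{2}\Bigr)+2\eta_i
\le\Phi_i+2\eta_i .
\end{align*}
Summing over $i$, the expected loss is at most $\E[\Phi_N]$ plus a negligible term, where $\Phi_N=0$ if the algorithm stops in Step 1.

It remains to bound $S_N$. Put $\Sigma_i=\epsilon+\Lambda_1+\dots+\Lambda_i\le S_i$. Since $\Lambda_i\le CT^{-1/2}\le\epsilon$, we have $\Lambda_i/S_{i-1}\le2\log(\Sigma_i/\Sigma_{i-1})$. Hence
\[
S_N\le\Sigma_N+2\epsilon\log(N+1)\le\sum_i\Lambda_i+C\lambda^7T^{-1/2}.
\]
The sum $\sum_i\Lambda_i$ is at most the conditional mean of $L$ after Step 1. By Jensen's inequality,
\[
\E[\Phi_N]\le\frac{\kappa^2\,\E[(L+C\lambda^7T^{-1/2})^2]}{4(T-C\lambda^7\sqrt T)}
=\frac{\kappa^2\E[L^2]}{4T}+O(T^{-3/2}\lambda^7).\qedhere
\]
\end{proof}

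\section{Analysis of the Brownian Example}\label{sec:example}

The Brownian experiments of \cite{CKF} use $[a,b]=[0,1]$ and $H_0=\{(0,0),(1,0)\}$. By \eqref{law}, $\E[L]=\sqrt{\pi/2}$ and $\E[L^2]=2$. Theorem~\ref{budget} gives
\[
W_1(H_0,T)\sim\frac{\pi\kappa^2}{8T},\qquad
W_2(H_0,T)\sim\frac{\kappa^2}{2T},\qquad
\frac{W_2(H_0,T)}{W_1(H_0,T)}\to\frac4\pi .
\]
For the same loss, a large almost sure budget must therefore be about $27\%$ greater than an expected budget. This is hard to see in the rewards, since both tend to one.

With a cost per sample we can go one term further. The result also shows that the remainder in Theorem~\ref{closed} has the correct order.

\begin{thm}\label{second}
As $c\to0$,
\[
V_{[0,1]}(H_0)=1-\kappa\sqrt{\frac{\pi c}{2}}+\Bigl(\frac12+o(1)\Bigr)c\log^2\frac1c .
\]
\end{thm}

The second-order term comes from gaps far from the threshold. There the worth of a free midpoint has an explicit limit.

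\begin{lem}\label{far}
Let $c=1$. Let $(h,y,z)$ run through a sequence with $y\to\infty$, $z/y\to1$ and $hy^{-2}\log y\to x$, where $x\in(0,\infty)$ is not an integer. Then the middle expression in \eqref{free}, with $t=h/2$, tends to $1$ if $\lceil x\rceil$ is even and to $0$ if $\lceil x\rceil$ is odd.
\end{lem}

Informally, such a gap should be cut into $\lceil x\rceil$ pieces, and the midpoint replaces one of the cuts when that number is even.

\begin{proof}[\textbf{Proof of Theorem \ref{second}}]
By scaling, we must show that $U_1(h,0,0)-\kappa\Lambda(h,0,0)\sim-\frac12\log^2h$ as $h\to\infty$. We keep the notation of the proof of Theorem~\ref{closed}, and put
\[
M_k=\iint\tilde g_k(u,u+w)\varphi_1(w)\,\omega\,du\,dw,\qquad\omega=|u|+|u+w|.
\]
Let $k\le K-\sqrt K$, so that $h'=h2^{-k}\ge2^{\sqrt K-1}$. Writing out the two-point density of the bridge and using \eqref{Lambda}, we find
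\[
I_k-2^{-k/2}\bar g_k\Lambda(h,0,0)
=-\iint\tilde g_k(u,u+w)\varphi_1(w)\,\frac{\frac12-\Psi_{h'-1}(\omega)}{\varphi_{h'}(0)}\,du\,dw .
\]
The fraction equals $\omega+O((\omega+\omega^3)/h')$. By the moment bound \eqref{moments} in the appendix, the right side is $-M_k+O(K^2/h')$. For the remaining $O(\sqrt K)$ scales below $K$ we use \eqref{eachscale}. The other errors in the proof of Theorem~\ref{closed} are $O(K)$. Therefore
\begin{equation}\label{sumM}
U_1(h,0,0)-\kappa\Lambda(h,0,0)=-\sum_{k\le K-\sqrt K}M_k+O(K^{3/2}).
\end{equation}

In $M_k$, substitute $u=r\sqrt{k\log2}$. For almost every $r$ and every $w$, Lemma~\ref{far} applies with $x=1/(2r^2)$, after reflecting $Y$ if $r<0$. For $k\ge2$ we have $\tilde g_k\le1$ everywhere, and $\tilde g_k\le e^{1-r^2}$ when $|r|\ge\max\{1,2|w|\}$. Dominated convergence gives
\[
\frac{M_k}{k\log2}\to\int_\R2|r|\,\mathbf 1\bigl\{\lceil1/(2r^2)\rceil\text{ is even}\bigr\}\,dr
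=\sum_{j\ge1}\Bigl(\frac1{2j-1}-\frac1{2j}\Bigr)=\log2 .
\]
The sum in \eqref{sumM} is thus asymptotic to $\frac12(K\log2)^2\sim\frac12\log^2h$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For reversible and jump priors with finite $\Gamma$, the decomposition of the value function over gaps refines to a decomposition over points, with a logarithmic remainder that cannot be removed in general. For Brownian superlevel sets, one constant and the law of the local time describe the value under a price, an expected budget and an almost sure budget.

These formulas simplify the value, but not the optimal policy. The function $v_c$ and the constant $\kappa$ are defined through the dynamic program of \cite{CKF}, and Algorithm~\ref{alg} still uses that program inside each cell. We do not have a closed form for $\kappa$, and we do not know the true order of the remainder in \eqref{W2}.

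\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{scales}}]
If $K=0$, then $U_c\le h\le c$. Otherwise let $\Theta$ be uniform on $[0,s_K)$ and independent of $Y$. The sets $\mathcal P_k=(\Theta+s_k\mathbb Z)\cap(0,h)$, for $0\le k\le K$, grow as $k$ decreases. Let $u_k$ be the expected sum of $U_c$ over the gaps formed by observing $Y$ on $\mathcal P_k$. As $\mathcal P_K$ has at most one point, \eqref{free} gives $0\le U_c(h,y,z)-u_K\le c$.

Call a gap of $\mathcal P_k$ \emph{full} if both its endpoints belong to $\mathcal P_k$. The left endpoints of the full gaps have intensity $1/s_k$ on $(0,h-s_k)$. So the expected sum of $g_k$ over the full gaps is $I_k$, where we put $I_K=0$. At most two gaps are not full, and each has length at most $s_k$.

Passing from $\mathcal P_k$ to $\mathcal P_{k-1}$ adds the midpoint of each full gap and at most one point in each other gap. By \eqref{free}, $0\le u_k-u_{k-1}-I_k\le2c$ for $1\le k\le K$. Finally $0\le u_0-I_0\le2c$, because a gap of length at most $s_0=c$ has $U_c\le c$. Adding these inequalities proves the lemma.
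\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{onescale}}]
In case (J), $g(Y(t),Y(t+s))=\psi(Y(t))$ unless $Y$ jumps in $(t,t+s]$. Each jump affects a set of $t$ of length at most $s$, and the times $t>h-s$ contribute at most $cs$. The difference is therefore at most $cs(1+\Gamma)$.

Now consider case (R). If $s>h/2$, both integrals lie in $[0,2cs]$, so assume $s\le h/2$. The transition operators $P_t$ form a self-adjoint contraction semigroup on $L^2(m)$. By the spectral theorem,
\begin{equation}\label{spectral}
\|(1-P_s)P_t\|\le\sup_{\theta\ge0}s\theta e^{-t\theta}=\frac{s}{et}.
\end{equation}
Put $A_t=p_t(y,\cdot)$ and $B_t=p_t(z,\cdot)$. Then $A_t=P_{t/2}A_{t/2}$ and $\|A_{t/2}\|^2=p_t(y,y)$, which is nonincreasing in $t$. The same holds for $B_t$, with $z$ in place of $y$.

Let $\mu(du,dv)=p_s(u,v)\,m(du)\,m(dv)$, and write $\Delta F(u,v)=F(u)-F(v)$. The measure $\mu$ is symmetric with marginals $m$, so \eqref{spectral} gives
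\begin{equation}\label{energy}
\frac12\iint(\Delta A_t)^2\,d\mu=\langle A_t,(1-P_s)A_t\rangle\le\frac{s}{et}\,p_t(y,y),
\end{equation}
and similarly for $B_t$. Fix $0<t<h-s$ and put $r=h-s-t$. Since $g$ and $\mu$ are both symmetric,
\begin{align*}
p_h(y,z)\,\E_{h,y,z}[g(Y(t),Y(t+s))]
&=\iint A_t(u)B_r(v)g(u,v)\,d\mu\\
&=\int A_tB_r\psi\,dm-\frac12\iint\Delta A_t\,\Delta B_r\,g\,d\mu .
\end{align*}
We compare this with $p_h(y,z)\,\E_{h,y,z}[\psi(Y(t))]=\int A_tB_{r+s}\psi\,dm$. By \eqref{spectral},
\[
\|B_r-B_{r+s}\|=\|(1-P_s)P_{r/2}B_{r/2}\|\le\frac{2s}{er}\sqrt{p_r(z,z)} .
\]
The Cauchy--Schwarz inequality and \eqref{energy} now show that the two quantities differ by at most
\[
\frac{cs}{e}\sqrt{p_t(y,y)\,p_r(z,z)}\,\Bigl(\frac2r+\frac1{\sqrt{tr}}\Bigr).
\]

Suppose $t\le r$. Then $r\ge h/4$ and $t\le h/2$, and monotonicity gives $\sqrt{p_r(z,z)}\le\sqrt{p_{h/4}(z,z)}\le\gamma(h,z)$. Since $(4\sqrt2+2)/e<3$, the last display is at most
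\[
3cs\,\gamma(h,z)\sqrt{\frac{p_t(y,y)}{th}} .
\]
Integrating over $t\le(h-s)/2$ and dividing by $p_h(y,z)$ gives an error of at most $3cs\Gamma$.

For $t\ge r$, exchange the roles of the two endpoints and compare with $\psi(Y(t+s))$. This gives another $3cs\Gamma$. The two comparisons account for the integral of $\psi$ over all of $[0,h]$ except a central interval of length $s$, which contributes at most $cs$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{brownscale}}]
If $|u|\ge2(A+|w|)$, then $g(u,u+w)\le e^{-3u^2/4}$. Hence
\begin{equation}\label{moments}
\int|u|^jg(u,u+w)\,du\le C(A+|w|)^{j+1},\qquad0\le j\le3 .
\end{equation}
In particular $\bar g\le CA$.

Let $I$ be the time integral in the lemma, and put $\delta=z-y$ and $\nu=\delta/h$. An increment $W$ of the bridge over unit length has density $\varphi_1(w)\varphi_{h-1}(\delta-w)/\varphi_h(\delta)$. Thus $W=\nu+\zeta$, where $\zeta$ is centered normal with variance less than one. Integrating the two-point density of the bridge over time by \eqref{Lambda}, we get
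\begin{align*}
I&=\frac1{\varphi_h(\delta)}\iint g(u,u+w)\varphi_1(w)\Psi_{h-1}(|y-u|+|z-w-u|)\,du\,dw\\
&=\E\int g(u,u+W)\,\Lambda(h-1,y-u,z-W-u)\,du .
\end{align*}

\emph{Case 1: $h\le2$.} Then $I\le1$ and $\bar g\Lambda\le CA$.

\emph{Case 2: $h>2$ and $|\nu|\ge1$.} By \eqref{tails}, $\bar g\Lambda(h,y,z)\le CA$. Since $\delta-W=(h-1)\nu-\zeta$, we have $(1+|\zeta|)(1+|\delta-W|)\ge(h-1)|\nu|$. So \eqref{tails} bounds the factor $\Lambda$ in the last display by $C(1+|\zeta|)/|\nu|$. By \eqref{moments},
\[
I\le C\,\E[(A+|\nu|+|\zeta|)(1+|\zeta|)]/|\nu|\le CA .
\]

\emph{Case 3: $h>2$ and $|\nu|<1$.} The map $u\mapsto\Lambda(h-1,y-u,z-W-u)$ is $2$-Lipschitz, by \eqref{Lambda} and the inequality $|y-u|+|z-W-u|\ge|\delta-W|$. Replacing it by its value at $u=0$ changes $I$ by at most $C\,\E[(A+|W|)^2]\le CA^2$, and produces
\[
I'=\frac1{\varphi_h(\delta)}\iint g(u,u+w)\varphi_1(w)\Psi_{h-1}(|y|+|z-w|)\,du\,dw .
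\]
Put $\sigma=|y|+|z|\ge|\delta|$. For real $x$ we have $(\sigma+x)^2\ge\delta^2-2|\delta||x|$, so
\[
\varphi_{h-1}(\sigma+x)\le\sqrt2\,\varphi_h(\sigma+x)\le\sqrt2\,e^{|x|}\varphi_h(\delta).
\]
It follows that $|\Psi_{h-1}(\sigma+x)-\Psi_{h-1}(\sigma)|\le\sqrt2\,|x|e^{|x|}\varphi_h(\delta)$. Averaging over a standard normal $x$ gives $|\Psi_h(\sigma)-\Psi_{h-1}(\sigma)|\le C\varphi_h(\delta)$. Therefore
\[
|\Psi_{h-1}(|y|+|z-w|)-\Psi_h(\sigma)|\le C(1+|w|e^{|w|})\varphi_h(\delta),
\]
and \eqref{moments} yields $|I'-\bar g\Lambda(h,y,z)|\le CA$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{sharp}}]
The number of jumps is Poisson with mean $h$, conditioned on its parity. So $\Gamma$ equals $h\tanh h$ or $h\coth h$, and both are at most $2$. If $y=z$, then $U_c\le\ell\le h(1-1/\cosh h)\le c$.

If $y\ne z$, reveal the number of jumps. With probability $h/\sinh h\ge1/2$ there is exactly one, at a uniform location. When samples have confined it to an interval of length $x$, the loss is $x/4$. The function $F(x)=c\log_2^+(x/(4c))$ is bounded on $(0,h]$ and satisfies
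\[
F(x)\le x/4,\qquad F(x)\le c+\beta F(\beta x)+(1-\beta)F((1-\beta)x)\quad(0<\beta<1),
\]
the latter because binary entropy is at most one. Thus $F$ plus the sampling cost paid so far is a submartingale, and every policy has expected cost at least $F(h)$. Hence $U_c(h,y,z)\ge F(h)/2$, and
\[
U_c(h,1,-1)+U_c(h,-1,1)-U_c(h,1,1)-U_c(h,-1,-1)\ge c\log_2\frac{h}{16c}.
\]
The same signed sum of the quantities $\int_0^h\E_{h,y,z}[v(Y(x))]\,dx$ vanishes, since by symmetry each pair adds up to $h(v(1)+v(-1))$. As $V_{[0,h]}=h-U_c$, one of the four errors is at least a quarter of the right side.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{good}}]
The number of conditions is polynomial in $T$, so it suffices to show that each fails with probability at most $Ce^{-\lambda^2/C}$. For the first condition this follows from the reflection principle. Indeed, on each gap of $H$, the process is a Brownian motion plus a linear function with Gaussian slope.

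For the second, scan the intervals of generation $j$ in $J$ from left to right, and let $s$ be their length. Condition on the path up to the current left endpoint. A left endpoint that is $l\ge1$ steps ahead, and $l'\ge1$ steps before the end of the gap of $H$, has conditional variance at least $s\min\{l,l'\}/2$. Its interval is therefore live with conditional probability at most $C\lambda(l^{-1/2}+l'^{-1/2})$. So the conditional expected number of live intervals still to come is always at most $C\lambda2^{(j-i)/2}$.

By Markov's inequality at successive stopping times, each further batch of $\lceil2C\lambda2^{(j-i)/2}\rceil$ live intervals occurs with conditional probability at most $1/2$. Failure requires at least a constant times $\lambda^2$ batches.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{cap}}]
Let $j\ge d$ be the least integer with $2^{-j}\le c$; then $j\le3d$. Consider the reference policy that bisects $J$ to generation $j$ and labels each final interval by the sign at its left endpoint. On $G$, its sampling cost plus the length it mislabels is at most
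\[
x_0=C_0\lambda^3\sqrt{c/T}\ge T^{-2}
\]
for a suitable constant $C_0\ge1$. Cut the policy off if its sampling cost would exceed $x_0$. Its realized cost is then at most $x_0+|J|\mathbf 1_{G^c}$. It can be started at any later time, by ignoring the other observations made in $J$.

Call a time \emph{safe} if the conditional probability of $G^c$ is then at most $T^{-2}$. At a safe time, the optimal remaining cost on $J$ is at most $x_0+|J|T^{-2}$. A policy within $e^{-\lambda^2}$ of optimal then has expected cost at most $2x_0$. So it asks for more than $4x_0/c$ samples with probability at most $1/2$.

The continuation works in phases. Each phase starts a policy on $J$ that is within $e^{-\lambda^2}$ of optimal for the current history, and interrupts it if it asks for more than $4x_0/c$ samples. We finish when a phase ends without interruption, or after $\lceil\lambda^2\rceil$ phases. This takes at most $C\lambda^5/\sqrt{cT}$ samples.

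Each restart replaces the remainder of a policy by one within $e^{-\lambda^2}$ of optimal. If the last phase were never interrupted, the expected cost would therefore be at most $U_c(J)+\lceil\lambda^2\rceil e^{-\lambda^2}$. Interrupting it adds at most $|J|$, and only when all phases are interrupted. By Markov's inequality, a given phase starts at an unsafe time with probability at most $T^2\bbP(G^c)$. So all phases are interrupted with probability at most $2^{-\lambda^2}+\lceil\lambda^2\rceil T^2\bbP(G^c)$, which is negligible.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{far}}]
Put $D=U_1-\kappa\Lambda$, so that $|D|\le C\log^2(2+h)$ by Theorem~\ref{closed}. The expected sum of $\Lambda$ is unchanged when a gap is split. The Bellman equation therefore becomes
\begin{equation}\label{bellman}
D(h,y,z)=\min\Bigl\{\ell-\kappa\Lambda,\ 1+\inf_{0<t<h}\E_{h,y,z}[D(t,y,Y(t))+D(h-t,Y(t),z)]\Bigr\}.
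\end{equation}
Let $D_n$ be the expected sum of $D$ over the division of the gap into $n$ equal pieces. The quantity in the lemma is $D_1-D_2$.

Say that a sequence of gaps has \emph{type} $x\in[0,\infty)$ if $y\to\infty$, $z/y\to1$ and $hy^{-2}\log y\to x$. Along such a sequence $\log(2+h)=O(\log y)$, and $q$ is eventually at most a negative power of $y$. If $x>0$, then $h=y^{2+o(1)}$ and $q=y^{-2/x+o(1)}$. Put $N(x)=\max\{\lceil x\rceil-1,0\}$.

\emph{Upper bounds.} Let $x>0$ and let $n>x$ be an integer. Choose $\epsilon\in(0,1)$ with $n(1-\epsilon)^2>x$. Outside an event whose probability is at most a negative power of $y$, the values at all division points exceed $(1-\epsilon)y$. When they do, \eqref{tails} shows that each piece has
\[
D\le\ell\le y^{2-2n(1-\epsilon)^2/x+o(1)}\to0 .
\]
On the exceptional event, $|D|=O(\log^2y)$. Hence $\limsup D_n\le0$. By \eqref{free}, $D_1\le j-1+D_j$ and $D_2\le2j-2+D_{2j}$ for every $j\ge1$. For $x$ not an integer, take $j=\lceil x\rceil$ and $j=\lceil x/2\rceil$ respectively, to obtain
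\begin{equation}\label{farupper}
\limsup D_1\le N(x),\qquad\limsup D_2\le2N(x/2).
\end{equation}

\emph{Lower bounds.} First, for every gap,
\begin{equation}\label{negative}
D(h,y,z)\ge-C\,q(h,y,z)\log^2(2+h).
\end{equation}
This is Theorem~\ref{closed} if $yz\le0$. If $yz>0$, reveal the path up to its first zero $\zeta$, and discard the costs incurred to the left of $\zeta$. The strong Markov property gives
\[
U_1(h,y,z)\ge\E[U_1(h-\zeta,0,z);\zeta<h],\qquad
\Lambda(h,y,z)=\E[\Lambda(h-\zeta,0,z);\zeta<h].
\]
Theorem~\ref{closed}, applied inside the expectation, yields \eqref{negative}.

We now show by induction on $j$ that $\liminf D\ge\min\{j,N(x)\}$ along every sequence of every type $x$. For $j=0$, and whenever $x\le1$, this follows from \eqref{negative}. Assume the claim for $j$ and let $x>1$. The Gaussian tail at points near the middle of the gap gives $\ell\ge y^{2-2/x+o(1)}$, while $\Lambda\le y^{1-2/x+o(1)}$ by \eqref{tails}. So the first term in \eqref{bellman} tends to infinity.

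Choose $t$ within $o(1)$ of the infimum in the second term. Pass to a subsequence that attains the lower limit of $D$ and along which $t/h\to\beta\in[0,1]$. Write $Y(t)$ as its mean plus its standard deviation times one fixed standard normal variable. Since $\sqrt h=o(y)$, we have $Y(t)/y\to1$ for every value of that variable. The two pieces therefore have types $\beta x$ and $(1-\beta)x$.

For each piece, the expected value of $q$ is at most $q(h,y,z)$. So by \eqref{negative} the expected negative part of its $D$ tends to zero. Fatou's lemma for the positive parts gives
\[
\liminf D\ge1+\min\{j,N(\beta x)\}+\min\{j,N((1-\beta)x)\}\ge\min\{j+1,N(x)\},
\]
which completes the induction. Thus $\liminf D_1\ge N(x)$. The same use of Fatou's lemma, with $t=h/2$, gives $\liminf D_2\ge2N(x/2)$.

Together with \eqref{farupper}, this shows that $D_1-D_2\to\lceil x\rceil+1-2\lceil x/2\rceil$, which is the stated limit.
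\end{proof}

\end{document}
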